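# Limits of approximating the quasistability radius of a vector integer linear programming problem on a box in the Hölder metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emelichev and Platonov [1] expressed the quasistability radius of a vector integer linear programming problem in the metric $l_p$ as a minimum over pairs of solutions. We ask how closely this minimum can be approximated in polynomial time. We consider problems on the box $\{0,\dots,K\}^n$ whose first group of criteria has a nonnegative matrix without zero columns, so that the origin is the only effective solution. The number of criteria is part of the input, and $p$ is a fixed rational number or $\infty$. For $p\le2$ the formula reduces to $n$ terms. For $2<p<\infty$ it is NP-hard to approximate the radius within any factor below
$$\alpha_p=\min_{\lambda>0}\left(\lambda^{1-p}\,\mathbf E\,\Pi_\lambda^p\right)^{1/p}>1,$$
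where $\Pi_\lambda$ is a Poisson variable with mean $\lambda$. Every factor above $\alpha_p$ is achievable if $p\le3$ or $K\ge n^2$. In particular, the exact threshold in $l_3$ is $\sqrt[3]5$. For $3<p<\infty$ Boolean problems are NP-hard to approximate within some factor greater than $\alpha_p$, and for $p=\infty$ within every constant factor.

**Mathematics subject classification:** 90C10, 90C29, 90C31, 68Q17.

**Keywords and phrases:** vector integer linear programming, quasistability radius, Hölder metric, hardness of approximation, Poisson moments.

## 1 Basic Definitions and Properties

We study the problem
$$Cx\to\min_{x\in X},$$
where $C$ is an $m\times n$ matrix and $X\subset\mathbf Z^n$ is finite, $|X|>1$. The set $N_m=\{1,\dots,m\}$ of criteria is divided into ordered groups $I_1,\dots,I_s$, and $C_{I_r}$ denotes the corresponding submatrix. A solution $x'$ dominates $x$ if $Cx'\ne Cx$ and $C_{I_r}x'\le C_{I_r}x$ for the first group on which these vectors differ. The undominated solutions are called effective and form the set $G(C)$. The case $s=1$ gives the Pareto set.

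Let $1\le p\le\infty$ and $1/p+1/q=1$. The quasistability radius is the supremum of those $\varepsilon\geq0$ for which $G(C)\subseteq G(C+C')$ whenever the entrywise norm $\|C'\|_p$ is less than $\varepsilon$. By [1, Theorem 1] it equals
$$\min_{x\in G(C)}\ \min_{x'\in X\setminus\{x\}}\frac{\|[C_{I_1}(x'-x)]^+\|_p}{\|x'-x\|_q},\tag{1}$$
where $[\,\cdot\,]^+$ is the coordinatewise positive part.

Put $k=|I_1|$ and $A=[a_{ij}]=C_{I_1}$, with rows $A_i$. We call the problem *monotone* if $X=X_K=\{0,\dots,K\}^n$ for some $K\ge1$, and $A$ is nonnegative and has no zero column. In this case $G(C)=\{0\}$ whatever the other groups are, and (1) becomes
$$\rho_p(A,K)=\min_{x\in X_K\setminus\{0\}}\frac{\|Ax\|_p}{\|x\|_q}.\tag{2}$$
Thus any difficulty in finding the radius is unrelated to finding the effective solutions. We write $\sigma_p(A)$ for the minimum of the same ratio over all real $x\ge0$, $x\ne0$.

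For $\beta\ge1$, a *$\beta$-approximation* of the radius $\rho$ is a rational number in $[\rho/\beta,\rho]$. In statements on complexity, $p$ is a fixed rational number or $\infty$, and $\beta$ is fixed. The input is the rational matrix $A$ and the integer $K$, written in binary. All algorithms are deterministic.

**Property 1.** *If $1\le p\le2$, then $\rho_p(A,K)$ is the least $l_p$ norm of a column of $A$.*

Indeed, let $c$ be this least norm. Nonnegativity gives $\|Ax\|_p^p\ge\sum_{i,j}a_{ij}^px_j^p\ge c^p\|x\|_p^p\ge c^p\|x\|_q^p$, since $p\le q$. A unit vector gives equality.

**Property 2.** *Always $\sigma_p(A)\le\rho_p(A,K)$. If $K>n$, then $\rho_p(A,K)\le\sigma_p(A)/(1-n/K)$.*

Indeed, take a real minimizer $x$ with $\|x\|_\infty=1$, and round $Kx$ down to $y\in X_K$. Then $\|Ay\|_p\le K\|Ax\|_p$ and $\|y\|_q\ge K\|x\|_q-n\ge(K-n)\|x\|_q$.

Until the end of Section 2 let $2<p<\infty$. Then $1<q<p$, $q(p-1)=p$ and $(q-1)(p-1)=1$. Let $\Pi_\lambda$ be a Poisson variable with mean $\lambda$, and put
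$$\psi(\lambda)=\mathbf E\,\Pi_\lambda^p,\qquad g(\lambda)=\frac{\psi(\lambda)}{\lambda^{p-1}},\qquad \alpha_p=\inf_{\lambda>0}g(\lambda)^{1/p},\qquad B_p=\psi(1).$$
For integer $p$, $B_p$ is the Bell number. For functions $f$ of polynomial growth,
$$\frac{d}{d\lambda}\mathbf Ef(\Pi_\lambda)=\mathbf E\,[f(\Pi_\lambda+1)-f(\Pi_\lambda)].\tag{3}$$
Hence $\psi$ is increasing and convex.

**Property 3.** *There is $\lambda_p>0$ such that $g'<0$ on $(0,\lambda_p)$ and $g'>0$ on $(\lambda_p,\infty)$. Moreover, $\alpha_p^p=g(\lambda_p)>1$.*

Indeed, by (3),
$$e^\lambda\lambda^pg'(\lambda)=\sum_{j\ge1}\Big[j\big(1-(1-1/j)^p\big)-(p-1)\Big]\frac{j^p\lambda^j}{j!}.$$
The function $t\mapsto1-(1-t)^p$ is concave and vanishes at zero. So the bracket increases with $j$, from $2-p<0$ to the limit $1$. Let $j_0$ be the last index at which it is negative. After division by $\lambda^{j_0+1/2}$, the series increases strictly from $-\infty$ to $+\infty$. This gives $\lambda_p$. Finally, $\psi(\lambda)>\max\{\lambda,\lambda^p\}\ge\lambda^{p-1}$ for all $\lambda>0$.

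**Property 4.** *$\lambda_p<1$ for $p<3$, $\lambda_3=1$, and $\lambda_p>1$ for $p>3$.*

Indeed, $\psi'(1)=B_{p+1}-B_p$, so $g'(1)$ has the sign of $F(p)=B_{p+1}/B_p-p$. Since $F(3)=15/5-3=0$, it suffices to show that $F'<0$.

Let $J$ take the values $i=0,1,\dots$ with probabilities $w_i$ proportional to $(i+1)^{p-1}/i!$. Then
$$F(p)=\mathbf EJ+1-p,\qquad F'(p)=\operatorname{Cov}(J,\ln(J+1))-1.$$
We have $(i+1)w_{i+1}=b_iw_i$, where $b_i=((i+2)/(i+1))^{p-1}$ decreases. Chebyshev's inequality for oppositely ordered functions gives
$$\mathbf E[J\ln J]=\mathbf E[b_J\ln(J+1)]\le\mathbf Eb_J\cdot\mathbf E\ln(J+1)=\mathbf EJ\cdot\mathbf E\ln(J+1).$$
The covariance is therefore at most $\mathbf E[J\ln(1+1/J)]<1$. Here $J\ln J$ and $J\ln(1+1/J)$ are read as zero at $J=0$.

Let $\nu$ be a finite measure with finite support in $[0,\infty)$. Define
$$Z_\nu=\sum_z zP_z,\qquad\Phi(\nu)=\mathbf EZ_\nu^p,$$
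where the $P_z$ are independent Poisson variables with means $\nu(\{z\})$. We use two standard facts about these compound Poisson laws. Adding independent variables corresponds to adding their measures. If $\nu=\lambda\operatorname{law}(S)$, then $Z_\nu$ is distributed as a sum of $\Pi_\lambda$ independent copies of $S$. The unit mass at $z$ is denoted by $\delta_z$.

For $w,z\ge0$ put $u_w(z)=(w+z)^p-w^p$. This function is convex in $z$ and vanishes at zero, so it is superadditive.

**Property 5.** *If $\int u_w\,d\nu\le\int u_w\,d\nu'$ for all $w\ge0$, then $\Phi(\nu)\le\Phi(\nu')$.*

Indeed, put $\nu_t=(1-t)\nu+t\nu'$. Applying (3) to each atom gives $\frac d{dt}\Phi(\nu_t)=\mathbf E\int u_{Z_{\nu_t}}\,d(\nu'-\nu)\ge0$.

## 2 Lemmas

The first lemma shows that jumps of several sizes do no better than jumps of a single size. It will allow us to handle arbitrary nonnegative vectors in the lower bound.

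**Lemma 1.** *For every finite measure $\nu$ with finite support in $[0,\infty)$,*
$$\Phi(\nu)\ge\alpha_p^p\Big(\int z^q\,d\nu\Big)^{p-1}.$$

**Proof.** We may assume that $\nu\neq0$ and that it has no mass at zero. Define $\lambda,z_0>0$ by
$$\lambda z_0=\int z\,d\nu,\qquad\lambda z_0^q=\int z^q\,d\nu.$$
In terms of $y=z^{q-1}$ we have
$$\frac{u_w(z)}z=p\int_0^1(w+\theta y^{p-1})^{p-1}\,d\theta,$$
which is convex in $y$ because $p>2$. Under the probability measure $z\,d\nu/(\lambda z_0)$, the mean of $y$ is $z_0^{q-1}$. Jensen's inequality gives $\int u_w\,d\nu\ge\lambda u_w(z_0)$. By Property 5,
$$\Phi(\nu)\ge\Phi(\lambda\delta_{z_0})=z_0^p\psi(\lambda)\ge\alpha_p^pz_0^p\lambda^{p-1}=\alpha_p^p(\lambda z_0^q)^{p-1}.\qquad\square$$

The next lemma rounds a relaxation of (2). For $\lambda=1$, its moment estimate is the decoupling inequality of Makarychev and Sviridenko [2].

**Lemma 2.** *Let $\mu_1,\dots,\mu_n$ be probability distributions on $\{0,\dots,K\}$. For each $i\in N_k$, let $\xi^i$ be a random vector in $X_K$ whose $j$-th coordinate has law $\mu_j$ for every $j$. Put*
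$$W=\sum_i\mathbf E(A_i\xi^i)^p,\qquad t=\sum_j\int z^q\,d\mu_j,$$
*and suppose $t>0$. Then*
$$\sigma_p(A)^p\le g(\lambda)\frac W{t^{p-1}}\quad(\lambda>0),\qquad\rho_p(A,K)^p\le g(\lambda)\frac W{t^{p-1}}\quad(0<\lambda\le1).$$

**Proof.** Let $y$ have independent coordinates $y_j$ distributed as $Z_{\lambda\mu_j}$. Then $A_iy$ is compound Poisson with measure $\lambda\sum_j\operatorname{law}(a_{ij}\xi^i_j)$. Superadditivity of $u_w$ and Property 5 give
$$\mathbf E(A_iy)^p\le\Phi\big(\lambda\operatorname{law}(A_i\xi^i)\big)\le\psi(\lambda)\,\mathbf E(A_i\xi^i)^p.$$
The last step is Minkowski's inequality, applied conditionally on the number $\Pi_\lambda$ of summands. Thus $\mathbf E\|Ay\|_p^p\le\psi(\lambda)W$.

Superadditivity of $z^q$ gives $\mathbf E\|y\|_q^q\ge\lambda t$. By Jensen's inequality, $\mathbf E\|y\|_q^p\ge(\lambda t)^{p-1}$. Taking expectations in $\|Ay\|_p^p\ge\sigma_p(A)^p\|y\|_q^p$ proves the first claim.

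For $\lambda\le1$, let $x\in X_K$ have independent coordinates with laws $(1-\lambda)\delta_0+\lambda\mu_j$. The variable $y_j$ is distributed as a sum of $\Pi_1$ independent copies of $x_j$. By superadditivity, $\mathbf Eu_w(a_{ij}x_j)\le\mathbf Eu_w(a_{ij}y_j)$ for all $w\ge0$. Replacing the coordinates one at a time, we get $\mathbf E\|Ax\|_p^p\le\mathbf E\|Ay\|_p^p$. Also $\mathbf E\|x\|_q^q=\lambda t$. The second claim now follows in the same way from $\|Ax\|_p^p\ge\rho_p(A,K)^p\|x\|_q^p$. $\square$

**Lemma 3.** *For every $\eta\in(0,1)$ there is an integer $h\ge2$, depending only on $p$ and $\eta$, with the following property. For any finite family of numbers $z_l\ge0$ and independent indicators $\chi_l$ with mean $1/h$,*
$$\mathbf E\Big(\sum_lz_l\chi_l\Big)^p\ge(1-\eta)\,\Phi\Big(\frac1h\sum_l\delta_{z_l}\Big).$$

**Proof.** We use Rosenthal's inequality [3]: independent nonnegative variables $Y_l$ satisfy
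$$\mathbf E\Big(\sum Y_l\Big)^p\le c_p\max\Big\{\Big(\sum\mathbf EY_l\Big)^p,\ \sum\mathbf EY_l^p\Big\},$$
where $c_p$ depends only on $p$. The implied constants below also depend only on $p$.

Let the $P_l$ be independent Poisson variables with mean $-\ln(1-1/h)\in[1/h,2/h]$. We may take $\chi_l=\min\{P_l,1\}$. Put $S=\sum z_l\chi_l$ and $Y_l=z_l(P_l-\chi_l)$. The first and $p$-th moments of $P_l-\chi_l$ are $O(h^{-2})$, while $\mathbf ES=h^{-1}\sum z_l$ and $\mathbf ES^p\ge h^{-1}\sum z_l^p$. Hence
$$\sum\mathbf EY_l=O(h^{-1})\,\mathbf ES,\qquad\sum\mathbf EY_l^p=O(h^{-1})\,\mathbf ES^p.$$
It follows that $\mathbf E(\sum Y_l)^p=O(h^{-1})\,\mathbf ES^p$. By Minkowski's inequality,
$$\Phi\Big(\frac1h\sum\delta_{z_l}\Big)\le\mathbf E\Big(\sum z_lP_l\Big)^p\le\big(1+O(h^{-1/p})\big)^p\,\mathbf ES^p.$$
It remains to take $h$ large. $\square$

The lower bounds rest on the following consequence of the PCP theorem [4] and the parallel repetition theorem [5]. For the regular form, see [6].

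*For every $\delta>0$ there are integers $L,R$ and a polynomial algorithm that maps a 3-CNF formula to a simple biregular bipartite graph with parts $V,U$ and with maps $\pi_{vu}:N_L\to N_R$ on its edges. A labelling of $V$ by $N_L$ and of $U$ by $N_R$ satisfies the edge $vu$ if $\pi_{vu}$ sends the label of $v$ to the label of $u$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise every labelling satisfies at most a fraction $\delta$ of them.*

**Lemma 4.** *Fix $\eta\in(0,1/2]$ and $Q\ge1$. There are a constant $L$ and a polynomial algorithm that maps a 3-CNF formula to an integer $D$ and a $k\times LD$ matrix $A$ with entries $0,1$. With $M(x)=\|Ax\|_p^p/k$, they have the following properties.*

(a) *$\|Ax\|_1/k=\|x\|_1/D$ for all $x\ge0$. In particular, $A$ has no zero column.*

(b) *If the formula is satisfiable, then $Ax=(1,\dots,1)^T$ for some Boolean $x$ with $D$ ones.*

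(c) *Suppose the formula is unsatisfiable. Let $x\ge0$ be real with $M(x)\le Q$, and put $\lambda=[\|x\|_q^q/D-\eta]^+$. Then*
$$M(x)\ge(1-\eta)\,\alpha_p^p\lambda^{p-1}.$$
*If $x$ is Boolean, then also $M(x)\ge(1-\eta)\psi(\lambda)$.*

*The number $D$ can be replaced by any prescribed polynomially bounded multiple of it.*

**Proof.** Take $h$ from Lemma 3. Then choose $\tau\in(0,1)$, $T\ge1$ and $\delta>0$, in this order, so that
$$\tau^{q-1}Q\le\frac\eta3,\qquad T^{q-p}h^{p-1}Q\le\frac\eta3,\qquad T^qh^2(T/\tau)^2\delta\le\frac\eta3.\tag{4}$$
Take the graph above for this $\delta$, and put $D=|V|$. Passing to disjoint copies of the graph preserves its properties, which will give the last assertion.

The columns of $A$ are the pairs $(v,a)\in V\times N_L$. A *star* is a tuple $e=(u;v_1,\dots,v_h)$, where $u\in U$ and the $v_t$ are neighbours of $u$, not necessarily distinct. The rows are the pairs $(e,\omega)$, where $e$ is a star and $\omega$ is any map $N_R\to N_h$. The criterion in this row is
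$$\ell(e,\omega)=\sum_{t=1}^h\sum_{a=1}^Lx_{v_ta}\,\mathbf 1\big[\omega(\pi_{v_tu}(a))=t\big].$$
For a given column $(v,a)$ at most one $t$ contributes, so the entries are $0$ or $1$. The size of $A$ is polynomial because $h,L,R$ are constants.

Choose a row uniformly at random. Then $u$ is uniform, the $v_t$ are independent uniform neighbours of $u$, and the values of $\omega$ are independent and uniform. Each $v_t$ is uniform on $V$, and $M(x)=\mathbf E\ell^p$. With $s_v=\sum_ax_{va}$,
$$\mathbf E_\omega\,\ell(e,\omega)=\frac1h\sum_ts_{v_t}.\tag{5}$$
Averaging over stars proves (a).

For (b), let $x$ be the indicator of the labels on $V$ in a labelling that satisfies all edges. If $b$ is the label of $u$, then $\ell(e,\omega)=\sum_t\mathbf 1[\omega(b)=t]=1$.

We turn to (c). By (5) and Jensen's inequality,
$$\mathbf E_vs_v\le Q^{1/p}\le Q,\qquad\mathbf E_vs_v^p\le h^{p-1}Q.$$
Put $\Lambda_v=\{a:x_{va}\ge\tau\}$ if $s_v\le T$, and $\Lambda_v=\emptyset$ otherwise. Then $|\Lambda_v|\le T/\tau$, and $m_v=\sum_{a\in\Lambda_v}x_{va}^q$ is at most $T^q$. The entries below $\tau$ contribute at most $\tau^{q-1}s_v$ to $\sum_ax_{va}^q$. If $s_v>T$, this whole sum is at most $s_v^q\le T^{q-p}s_v^p$. So (4) gives
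$$\mathbf E_vm_v\ge\|x\|_q^q/D-2\eta/3.\tag{6}$$

Call a star *good* if the $h$ sets $\pi_{v_tu}(\Lambda_{v_t})$ are pairwise disjoint. Let $\gamma$ be the probability that the first two of these sets meet. Label each $v$ by a random element of $\Lambda_v$. Independently, label each $u$ by choosing a random neighbour $v'$ and applying $\pi_{v'u}$ to a fresh random element of $\Lambda_{v'}$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $\gamma(\tau/T)^2$, and it cannot exceed $\delta$. Hence
$$\mathbf P(e\text{ is not good})\le h^2(T/\tau)^2\delta.\tag{7}$$

Fix a good star. Each $b\in\bigcup_t\pi_{v_tu}(\Lambda_{v_t})$ comes from exactly one index $t=t(b)$. Let $z_b$ be the sum of $x_{v_ta}$ over the $a\in\Lambda_{v_t}$ with $\pi_{v_tu}(a)=b$. Then
$$\ell(e,\omega)\ge\sum_bz_b\,\mathbf 1[\omega(b)=t(b)],$$
and these indicators are independent with mean $1/h$. Lemma 3, superadditivity of $u_w$ and Property 5 give
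$$\mathbf E_\omega\ell^p\ge(1-\eta)\,\Phi\Big(\frac1h\sum_b\delta_{z_b}\Big)\ge(1-\eta)\,\Phi(\nu_e),\qquad\nu_e=\frac1h\sum_t\sum_{a\in\Lambda_{v_t}}\delta_{x_{v_ta}}.$$
For the other stars put $\nu_e=0$. Thus $M(x)\ge(1-\eta)\,\mathbf E_e\Phi(\nu_e)$.

Let $\lambda_e=\int z^q\,d\nu_e$. For a good star, $\lambda_e=h^{-1}\sum_tm_{v_t}$. Since $m_v\le T^q$, inequalities (4), (6) and (7) give $\mathbf E_e\lambda_e\ge\lambda$. Lemma 1 and Jensen's inequality now yield $\mathbf E_e\Phi(\nu_e)\ge\alpha_p^p\lambda^{p-1}$.

If $x$ is Boolean, then $\nu_e=\lambda_e\delta_1$. Since $\psi$ is convex and increasing, $\mathbf E_e\Phi(\nu_e)=\mathbf E_e\psi(\lambda_e)\ge\psi(\lambda)$. $\square$

## 3 Theorems

**Theorem 1.** *Fix a rational $p>2$ and consider monotone problems.*

(i) *For $1\le\beta<\alpha_p$, finding a $\beta$-approximation of the quasistability radius is NP-hard. This holds for matrices with entries $0,1$ and for any prescribed polynomially computable $K=K(n)\ge1$, in particular for $K=1$ and $K=n^2$.*

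(ii) *For $\beta>\alpha_p$, a $\beta$-approximation can be found in polynomial time if $p\le3$ or $K\ge n^2$. For $\beta>B_p^{1/p}$ neither restriction is needed.*

**Proof.** (i) Apply Lemma 4 with $Q=\alpha_p^p$. If the formula is satisfiable, (b) gives
$$\sigma_p(A)^p\le\rho_p(A,K)^p\le kD^{1-p}.$$
If it is unsatisfiable, take any $x\ge0$ with $\|x\|_q^q=D$. Either $M(x)>Q$, or (c) gives $M(x)\ge(1-\eta)^p\alpha_p^p$. By homogeneity,
$$\rho_p(A,K)^p\ge\sigma_p(A)^p\ge(1-\eta)^p\alpha_p^p\,kD^{1-p}.$$
Choose $\eta$ with $(1-\eta)\alpha_p>\beta$. Then a $\beta$-approximation distinguishes the two cases.

(ii) Fix a small rational $\varepsilon\in(0,1/2)$. We first make all data polynomially bounded.

By Property 2, replacing $K$ with $\min\{K,\lceil n/\varepsilon\rceil\}$ changes the radius by a factor of at most $1/(1-\varepsilon)$. If $n^2\le K<n/\varepsilon$, then $n$ and $K$ are bounded, and we enumerate $X_K$. So we may assume $K\le\lceil n/\varepsilon\rceil$, with equality if originally $K\ge n^2$.

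Scale $A$ so that $\min_j\max_ia_{ij}=1$. The radius is then at most $k$. Replace every entry greater than $knK$ by $knK$. Any $x\in X_K$ affected by this still has ratio at least $k$, so the radius is unchanged. Next round all entries up to multiples of $\varepsilon/(kn)$. This increases $\|Ax\|_p$ by at most $\varepsilon\|x\|_\infty\le\varepsilon\|Ax\|_p$. After another scaling, the entries of $A$ are polynomially bounded integers. Write $\rho$ for the radius of this instance.

For each row $i$, form a network with nodes $(j,w)$, where $j$ and $w$ are integers with $0\le j\le n$ and $0\le w\le K\sum_la_{il}$. For each $z\in\{0,\dots,K\}$, an arc labelled $z$ leads from $(j-1,w)$ to $(j,w+a_{ij}z)$ whenever both nodes exist. Paths from $(0,0)$ to layer $n$ correspond to vectors $x\in X_K$, and the path of $x$ ends at $(n,A_ix)$.

For $1\le t\le nK^q$ consider the following linear program of polynomial size. Its variables are distributions $\mu_1,\dots,\mu_n$ on $\{0,\dots,K\}$ and, in each network, a unit flow from $(0,0)$ to layer $n$. In each network, the total flow entering layer $j$ along arcs labelled $z$ must equal $\mu_j(z)$. We also require
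$$\sum_{j,z}z^q\mu_j(z)\ge t.$$
A unit of flow ending at $(n,w)$ costs $w^p$. Let $W(t)$ be the least total cost, and put
$$\widehat\rho=\min_t\big(W(t)/t^{p-1}\big)^{1/p},$$
where $t$ runs over the powers of $1+\varepsilon$ in $[1,nK^q]$.

A minimizer $x$ of (2) gives a feasible point for the $t$ with $t\le\|x\|_q^q<(1+\varepsilon)t$. Hence $\widehat\rho\le(1+\varepsilon)\rho$.

Conversely, decomposing optimal flows into paths gives random vectors $\xi^i$ as in Lemma 2. That lemma yields three bounds.

- With $\lambda=1$, we get $\rho\le B_p^{1/p}\,\widehat\rho$.
- If $p\le3$, then $\lambda_p\le1$ by Property 4. With $\lambda=\lambda_p$, we get $\rho\le\alpha_p\widehat\rho$.
- If $K\ge n/\varepsilon$, then $\lambda=\lambda_p$ and Property 2 give $\rho\le\sigma_p(A)/(1-\varepsilon)\le\alpha_p\widehat\rho/(1-\varepsilon)$.

To solve the programs in rational arithmetic, round the coefficients $z^q$ up and the costs $w^p$ down, each within a factor $1+\varepsilon$. The inequality $\widehat\rho\le(1+\varepsilon)\rho$ remains valid, and the three bounds lose a factor $1+O(\varepsilon)$. Undo the scalings and divide by a suitable factor $1+O(\varepsilon)$. For small $\varepsilon$ the result is a $\beta$-approximation. $\square$

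For $p>3$ the best rounding increases the mean of each coordinate, and a narrow box may leave no room for this. The next theorem shows that no other algorithm avoids the loss, unless P = NP.

**Theorem 2.** *Consider monotone Boolean problems, that is, $K=1$.*

(i) *For every rational $p>3$ there is $\beta>\alpha_p$ such that finding a $\beta$-approximation of the quasistability radius is NP-hard.*

(ii) *For $p=\infty$ this is NP-hard for every constant $\beta\ge1$.*

**Proof.** (i) By Property 4 we can fix $\zeta_*\in(1,\lambda_p)$. Put $c=(\zeta_*-1)/(\zeta_*+1)$. Also fix $0<\zeta_0<1$ and $\zeta_1>\lambda_p$ with
$$2^{1-p}\min\{\zeta_0^{2-p},\zeta_1\}\ge2\alpha_p^p.$$
Let $a$ be the reciprocal of a large integer depending only on $p$. Choose $\eta\in(0,\zeta_0/2]$ so small that
$$(1-\eta)\psi(\zeta-\eta)\ge(1-a^2)\psi(\zeta)\qquad(\zeta_0\le\zeta\le\zeta_1).\tag{8}$$
Take $A$ from Lemma 4 with $Q=\psi(\zeta_1)$ and with $aD$ an integer. Form the block diagonal matrix $A'=\operatorname{diag}(A,wE)$. Here $E$ is the identity matrix of order $aD$, and $w>0$ is a rational number with $b=w^pD/k\in[a,2a]$.

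For a nonzero Boolean vector $(x,y)$, put $\zeta=\|x\|_1/D$ and $t=\|y\|_1/D\le a$. Its ratio in (2), raised to the power $p$ and divided by $kD^{1-p}$, equals
$$\Gamma=\frac{M(x)+bt}{(\zeta+t)^{p-1}}.$$
If the formula is satisfiable, take $x$ from (b) and $y=(1,\dots,1)^T$. Then
$$(1+a)^{p-1}\Gamma\le1+2a^2.\tag{9}$$

Suppose the formula is unsatisfiable. We claim that, for small $a$, every nonzero Boolean $(x,y)$ satisfies
$$(1+a)^{p-1}\Gamma\ge(1-a^2)(1+ca)\,\alpha_p^p.\tag{10}$$

If $\zeta\le t$, then $\Gamma\ge at/(2t)^{p-1}\ge2^{1-p}a^{3-p}$. This exceeds $2\alpha_p^p$ for small $a$, because $p>3$.

Let $\zeta>t$. Property (a), integrality of $Ax$ and Jensen's inequality give $M(x)\ge\max\{\zeta,\zeta^p\}$. So $\Gamma\ge2^{1-p}\max\{\zeta^{2-p},\zeta\}$, which is at least $2\alpha_p^p$ if $\zeta\notin[\zeta_0,\zeta_1]$.

It remains to treat $\zeta\in[\zeta_0,\zeta_1]$. Here $M(x)\ge(1-a^2)\psi(\zeta)$. This is clear if $M(x)>Q$, and otherwise it follows from (c) and (8). Therefore
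$$(1+a)^{p-1}\Gamma\ge(1-a^2)\,g(\zeta)\Big(1+\frac{a(\zeta-1)}{\zeta+a}\Big)^{p-1}.$$
For $\zeta\ge\zeta_*$ the last factor is at least $1+ca$, and (10) follows. For $\zeta_0\le\zeta\le\zeta_*$, Property 3 gives $g(\zeta)\ge g(\zeta_*)>\alpha_p^p$, while the last factor tends to $1$ uniformly as $a\to0$. So (10) again holds for small $a$.

By (9) and (10), the radii in the two cases are separated by the factor
$$\alpha_p\Big(\frac{(1-a^2)(1+ca)}{1+2a^2}\Big)^{1/p},$$
which exceeds $\alpha_p$ for small $a$.

(ii) Fix an integer $r>3\beta$, and put $\eta=1/(2r)$ and $H_1=0$. For $l=1,\dots,r$ in turn, choose an integer $p_l>2$ with
$$\mathbf E\,\Pi_\eta^{p_l}>2H_l^{p_l}.$$
This is possible because $\Pi_\eta$ is unbounded. Apply Lemma 4 to the given formula with the exponent $p_l$ and $Q=\max\{1,H_l^{p_l}\}$. Denote the resulting matrix by $A^{(l)}$ and the constant by $L_l$, and put $H_{l+1}=H_l+L_l$.

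All these parameters are constants. By passing to a common multiple, we may assume that the $r$ matrices have the same $D$. Let $A=\operatorname{diag}(A^{(1)},\dots,A^{(r)})$.

If the formula is satisfiable, (b) gives $\rho_\infty(A,1)\le1/(rD)$.

Suppose it is unsatisfiable. For a Boolean block $x^{(l)}$,
$$\|A^{(l)}x^{(l)}\|_\infty\le H_l\quad\Longrightarrow\quad\|x^{(l)}\|_1\le2\eta D=D/r.\tag{11}$$
Otherwise (c) would give $H_l^{p_l}\ge M(x^{(l)})\ge\frac12\mathbf E\,\Pi_\eta^{p_l}$.

Take a nonzero Boolean $x$, and put $T=\|Ax\|_\infty\ge1$. Let $l\le r$ be the largest index with $H_l<T$. The blocks before $l$ have $H_lD\le TD$ coordinates in all. Block $l$ has at most $TD$ ones by (a). The later blocks have at most $D$ ones in all by (11). Hence $\|x\|_1\le3TD$ and $\rho_\infty(A,1)\ge1/(3D)$. The two cases are separated by the factor $r/3>\beta$. $\square$

Work on quasistability after [1] has given formulae and attainable bounds for further norms and optimality principles; see, for example, [7, 8]. The hardness results for stability analysis in [9, 10] concern optimization problems that are themselves NP-hard. Here the optimization problem is trivial.

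The closest results in method concern the minimization of convex costs of loads. Makarychev and Sviridenko [2] introduced the type of relaxation used above and obtained the factor $B_p^{1/p}$ for the $l_p$ norm of the loads. Paccagnan and Gairing [11] proved matching hardness for congestion games, using a generalization of Feige's partition systems [6]. The matrix in Lemma 4 is also built from a partition system.

In those problems, assignment constraints prescribe the amount to be allocated. In (2) both the support of $x$ and the sizes of its coordinates are free. The additional steps taken here are the choice of the intensity $\lambda$, the lower bound against all real nonnegative vectors, and the separation of Boolean problems in Theorem 2. By Properties 3 and 4, $\alpha_p$ is strictly less than $B_p^{1/p}$ for every $p>2$ other than $3$.

## 4 Corollaries

The *approximation threshold* of a class is the infimum of the factors $\beta$ achievable on it in polynomial time.

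**Corollary 1.** *Suppose P ≠ NP, and let $p$ be rational or $\infty$. The approximation thresholds for the quasistability radius of monotone problems are as follows.*

| Metric | $K=1$ | $K\ge n^2$ |
|---|---|---|
| $1\le p\le2$ | $1$ | $1$ |
| $2<p\le3$ | $\alpha_p$ | $\alpha_p$ |
| $3<p<\infty$ | in $(\alpha_p,\,B_p^{1/p}]$ | $\alpha_p$ |
| $p=\infty$ | $\infty$ | $1$ |

**Proof.** Only the entry for $p=\infty$, $K\ge n^2$ is not covered by Property 1 and the theorems. The number $\sigma_\infty(A)=\min\{\|Ax\|_\infty:x\ge0,\ \sum x_j=1\}$ is the value of a linear program. If $K\ge n/\varepsilon$, apply Property 2. Otherwise $n$ and $K$ are bounded, and we enumerate $X_K$. $\square$

The exact Boolean threshold for $3<p<\infty$ is not determined here.

**Corollary 2.** *If P ≠ NP, the threshold for monotone problems in the metric $l_3$ is $\sqrt[3]5$. Also, $\alpha_p\to1$ both as $p\downarrow2$ and as $p\to\infty$.*

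**Proof.** For $p=3$ we have $g(\lambda)=\lambda^{-1}+3+\lambda$, whose minimum is $5$. As $p\downarrow2$, $g(\lambda)\to1+\lambda$ for each $\lambda>0$, which gives the first limit.

The identity $\mathbf E\,\Pi_\lambda^j=\lambda\,\mathbf E(\Pi_\lambda+1)^{j-1}$ and Minkowski's inequality give, by induction, $(\mathbf E\,\Pi_\lambda^j)^{1/j}\le\lambda+j-1$ for integers $j\geq1$. Hence $\psi(\lambda)^{1/p}\le\lambda+p$. Taking $\lambda=p^2$ gives $\alpha_p\le(1+1/p)p^{2/p}\to1$. $\square$

The lower bounds need a first group of unbounded size.

**Corollary 3.** *If $|I_1|$ is fixed, then for every $\beta>1$ and every rational or infinite $p$, a $\beta$-approximation of the radius of a monotone problem can be found in polynomial time.*

**Proof.** The reduction to polynomially bounded integer data in Theorem 1(ii) is valid for all $p$. After it, $Ax$ takes polynomially many values. For each of them, dynamic programming over the columns finds the largest $\|x\|_q$ to any fixed relative accuracy. $\square$

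**Corollary 4.** *The Boolean lower bounds of Theorems 1 and 2 hold for the vector shortest path and minimum spanning tree problems with the number of criteria in the input. They hold even on a chain of pairs of parallel edges, and even when the unique effective solution is given and minimizes every criterion.*

**Proof.** Use a single group of criteria. In the $j$-th pair, give one edge the zero cost vector and the other the $j$-th column of $A$. Both the end-to-end paths and the spanning trees have incidence vectors $(x,\mathbf 1-x)$ with $x\in\{0,1\}^n$. By (1), the radius is $2^{-1/q}\rho_p(A,1)$. $\square$

For one criterion, Chakravarti and Wagelmans [12] showed that the $l_\infty$ stability radius of an optimal solution of a Boolean linear problem is computable in polynomial time whenever the problem itself is polynomially solvable. Corollary 4 shows that, with many criteria, the radius for these polynomially solvable problems cannot even be approximated within a constant factor, unless P = NP.
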